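# Two-sided Tracy–Widom inequalities for the extreme roots of Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $l_1$ be the largest root of $\det(A_1-lA_2)=0$, where $A_1$ and $A_2$ are independent real or complex $p$ variate Wishart matrices on $n$ and $m\ge p$ degrees of freedom, with arbitrary positive definite covariances. For $x$ beyond a slightly adjusted edge of the bulk spectrum, $P(l_1>x)$ is bounded above (if $p\ge2$) and below (if $n,p\ge5$) by the rank one deformation of the Tracy–Widom tail, evaluated at explicit arguments. No limit is taken and there are no unspecified constants. The same holds for the largest and the smallest eigenvalue of a single Wishart matrix.

When the largest population root is sufficiently subcritical, the inequalities control the *relative* error of the Tracy–Widom tail approximation, in terms of two explicit numbers and uniformly in the dimensions and covariances. The proof represents the tail as the escape probability of a Loewner flow and compares this flow with the Riccati diffusion of the stochastic Airy operator.

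**Key Words and Phrases.** Roy's largest root, smallest eigenvalue, Tracy–Widom distribution, relative error, Liouville–Green transformation, Loewner equation, Pick function.

## 1 Introduction

Johnstone (2000) proved that the largest principal component of white Gaussian data has a Tracy–Widom limit, and found by simulation that the limit is useful in very small samples. He motivated this by the Liouville–Green transformation of Laguerre's equation into Airy's, while noting that the argument was not a stochastic one. He also asked about unequal population eigenvalues and about determinantal equations in two Wishart matrices.

This paper gives a stochastic form of that argument. It yields upper and lower bounds on tail probabilities at fixed sample size, and it applies to arbitrary covariances.

Let $A_1\sim W_p(n,\Sigma_1)$ and $A_2\sim W_p(m,\Sigma_2)$ be independent, with $n\ge1$, $m\ge p$ and $\Sigma_1,\Sigma_2$ positive definite. The data may be real ($\beta=1$) or complex ($\beta=2$), normalized so that $EA_1=n\Sigma_1$. Put $\kappa=2/\beta$. Three problems are treated together. Each has a statistic $l_1$, population roots $\lambda_1\ge\dots\ge\lambda_p>0$, and a function $\varphi$ depending on the threshold $x>0$.

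a) *Largest principal component.* Here $l_1=\|A_1\|$, the $\lambda_j$ are the eigenvalues of $\Sigma_1$, and
$$\varphi(t)=\frac{x}{t^2}-\frac{n-p}{t}.$$

b) *Smallest principal component.* Here $l_1=\|A_2^{-1}\|$, the $\lambda_j$ are the eigenvalues of $\Sigma_2^{-1}$, and
$$\varphi(t)=\frac mt-\frac1x .$$

c) *Roy's statistic.* Here $l_1$ is the largest root of $\det(A_1-lA_2)=0$, the $\lambda_j$ are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$, and
$$\varphi(t)=\frac mt-\frac{n+m-p}{t+x}.$$

Conditions on $n$ are to be ignored in problem b).

### 1.1 Limits and tails

In null cases the Tracy–Widom laws $F_\beta$ approximate the distribution of $l_1$ with absolute error $O(p^{-2/3})$. See Johnstone (2008), Ma (2012) and, for expansions, Bornemann (2024). For a single Wishart matrix with general covariance, limit theorems under edge regularity conditions are due to El Karoui (2007), Lee and Schnelli (2016) and Fan and Johnstone (2022), among others. A population eigenvalue near a critical value deforms the limit (Baik et al., 2005; Bloemendal and Virág, 2013).

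Absolute errors say little about small $P$-values. Nonasymptotic tail estimates on the Tracy–Widom scale are available for invariant ensembles (Ledoux and Rider, 2010; Baslingker, 2026). Brailovskaya and van Handel (2024) give upper bounds for independent entries, with universal constants in the exponent and a centering that need not be the true edge. Far in the tail, Jiang et al. (2017) give precise asymptotics for white Wishart matrices, and Husson and McKenna (2023) give the logarithmic rate for general covariance. The results below control the tail probability itself, from both sides, in non-null cases.

### 1.2 Main result

Consider the diffusion
$$dv=(v^2-u)\,du+\sqrt{2\kappa}\,dB_u ,\tag{1.1}$$
and let $H(s,v)$ be the probability that it explodes to $+\infty$ when started from $v$ at time $u=s$. Then $H$ increases in $v$, and
$$H(s,-\infty)=1-F_\beta(s)$$
(Ramírez et al., 2011). The function $1-H(s,-w)$ is the rank one deformation $F_{\beta,w}(s)$ of Bloemendal and Virág (2013).

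The arguments of $H$ are computed from the functions
$$f_U(t)=\varphi(t)-\frac{\kappa-1}{t}-\sum_{j=2}^p\frac1{t-\lambda_j}-\frac3{t-\lambda_2},\qquad t>\lambda_2,$$
$$f_L(t)=\varphi(t)-\frac{\kappa-1}{t}-\sum_{j=5}^p\frac1{t-\lambda_j},\qquad t>\lambda_5 .$$
For $f_L$ we assume $n,p\ge5$. Let $f$ be either function and $(a,\infty)$ its domain. Say that $x$ is *beyond the edge* of $f$ if $f$ is positive somewhere on $(a,\infty)$. Then $f$ has exactly two zeros $t_-<t_+$ there (Lemma 3.1). Define
$$I=\int_{t_-}^{t_+}f(t)\,dt,\qquad s=(3I/4)^{2/3},\tag{1.2}$$
and let $v(t)$ be the increasing solution of
$$\int_{t_-}^t f(u)\,du=\int_{-\sqrt s}^{v}(s-u^2)\,du .\tag{1.3}$$
Thus $v(t_\pm)=\pm\sqrt s$ and $v(a)=-\infty$. Let $\tilde v$ agree with $v$ on $[t_-,\infty)$, and with the tangent line to $v$ at $t_-$ on $[a,t_-]$. Subscripts $U$ and $L$ indicate which function is used.

**Theorem 1.1.** *In each of problems a)–c), real or complex, the following hold.*

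*(i) If $p\ge2$ and $x$ is beyond the edge of $f_U$, then*
$$P(l_1>x)\le H\big(s_U,\tilde v_U(\lambda_1)\big).$$

*(ii) If $n,p\ge5$ and $x$ is beyond the edge of $f_L$, then*
$$P(l_1>x)\ge H\big(s_L,v_L(\lambda_1)\big)\ge 1-F_\beta(s_L).$$

*(iii) In case (i), let $t_\pm$ be the zeros of $f_U$. If $\lambda_1<t_-$ and*
$$\tau:=\frac1{2\sqrt{s_U}}\log\frac{t_+-\lambda_1}{t_--\lambda_1}<s_U,$$
*then $P(l_1>x)\le1-F_\beta(s_U-\tau)$.*

To measure how close the bounds are, take the unadjusted function
$$f_0(t)=\varphi(t)-\sum_{j=1}^p\frac1{t-\lambda_j},\qquad t>\lambda_1 .$$
In problem a), its edge is the usual Marčenko–Pastur edge for $\Sigma_1$.

**Theorem 1.2.** *In any of problems a)–c), let $n,p\ge5$ and let $x$ be beyond the edge of $f_0$. Compute $t_\pm$, $I$ and $s$ from $f_0$, and put*
$$\epsilon=\frac{t_+-t_-}{t_--\lambda_1}.$$
*For every $M\ge1$ there are $c,C>0$, depending only on $M$, such that if $\epsilon\le\min(M,cI)$ then*
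$$\left|\log\frac{P(l_1>x)}{1-F_\beta(s)}\right|\le C\epsilon\,(1+I^{-1/3}).\tag{1.4}$$

### 1.3 Statistical implications

*Size and power.* The statistic $l_1$ is stochastically increasing in each $\lambda_j$. So (i) gives a valid $P$-value for the hypothesis that the population roots do not exceed specified values. Part (ii) gives a guaranteed power at any alternative for which the critical value is beyond the edge of $f_L$.

*Small $P$-values.* Take problem a) with $\Sigma_1$ the identity, and let $\mu_\pm=(\sqrt n\pm\sqrt p)^2$. The zeros of $f_0$ solve $nt^2-(x+n-p)t+x=0$, and
$$I=\int_{\mu_+}^x\sqrt{(y-\mu_+)(y-\mu_-)}\,\frac{dy}y .$$
Apart from half-integer shifts in $n$ and $p$, $s$ is the Liouville–Green variable of Johnstone (2000, Section 5).

Suppose that $n\asymp p$ and $x=\mu_+(1+u)$, with $u>0$ bounded. Then $\epsilon\asymp u^{1/2}$ and $I\asymp nu^{3/2}$. Once $nu$ exceeds a constant, the right side of (1.4) is $O(u^{1/2}+n^{-1/3})$. The relative error therefore tends to zero for tail probabilities as small as $e^{-o(n)}$. In the large deviation range, the approximation is correct to within a constant factor. The same conclusions hold in any of the three problems, for any covariances for which $\epsilon$ and $I$ have these orders.

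*A critical root.* The bounds also meet in the window of the phase transition.

**Corollary 1.3.** *Consider a sequence of problems with $n,p\ge5$ and $x$ beyond the edge of $f_1=\varphi-\sum_{j\ge2}(t-\lambda_j)^{-1}$. Compute $t_\pm$ and $s$ from $f_1$, and suppose that*
$$s\to s_0\in(0,\infty),\qquad \frac{t_+-t_-}{t_--\lambda_2}\to0,\qquad \sqrt s\,\frac{2\lambda_1-t_+-t_-}{t_+-t_-}\to v_0\in\mathbb R .$$
*Then $P(l_1>x)\to H(s_0,v_0)$.*

### 1.4 Remarks on proof and outline of paper

As a function of the population roots, the distribution function of $l_1$ satisfies the differential equations of Muirhead (1970). Section 2 reads the equation for $\lambda_1$ as the generator of a process in which $\lambda_1$ diffuses and the other roots follow Loewner's equation. This is the driving process of a Schramm–Loewner evolution with force points, of the kind introduced by Lawler et al. (2003), though none of that theory is used. Related links between finite ensembles and the equation for $H$ appear in Rumanov (2015).

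The change of variable (1.3) is the cubic transformation of Chester et al. (1957). Section 3 shows that here it is a Pick function. As a result, the discrepancy between the flow and (1.1) can be bounded by the drift that three extra population roots would produce. Sections 4 and 5 turn this into a submartingale and a supermartingale. Section 6 derives the remaining statements.

The form of Theorem 1.1 is modeled on the normal bounds for beta, gamma and binomial tails of Alfers and Dinges (1984) and Zubkov and Serov (2013). There a quadratic plays the role of the cubic.

### 1.5 Discussion

The results have three limitations.

a) They concern Gaussian data and the tail outside the bulk. Nothing is claimed for thresholds inside the edge.

b) Only $\lambda_1$ is followed through the phase transition. If several roots are critical or larger, Theorem 1.1 remains valid but its two bounds need not be close.

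c) The number 3 has not been optimized. In the white example $s_L-s_U$ has order $n^{-1/3}$ for bounded $s$. The bounds are therefore wide in very small samples, and they do not recover the $O(n^{-2/3})$ absolute accuracy known in null cases.

## 2 Muirhead's equation, Loewner flow

Until Section 6 we treat problem c). By scaling, take $x=1$.

Let $\Lambda=\mathrm{diag}(\lambda_j)$. After a linear change of variables, $A_1=X^*X$ with $X$ standard Gaussian, and $\Sigma_2=\Lambda^{-1}$. Then $l_1=\|Z\|^2$, where $Z=XA_2^{-1/2}$. Integrating out $A_2$ shows that $Z$ has density
$$\mathrm{const}\cdot(\det\Lambda)^{m/\kappa}\det(\Lambda+Z^*Z)^{-(n+m)/\kappa}.\tag{2.1}$$
Hence $l_1=\|T\Lambda T^*\|$, where the law of $T=Z\Lambda^{-1/2}$ does not depend on $\Lambda$.

Write $t=\lambda_1$ and $\pi(t,\lambda_2,\dots,\lambda_p)=P(l_1>1)$. This function is smooth and nondecreasing in each variable. It tends to $1$ as $t\to\infty$ and to $0$ as $t\to0$, uniformly in $\lambda_j\le t$.

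Put $\theta=t\partial_t$ and $\theta_j=\lambda_j\partial_{\lambda_j}$. The next lemma is a form of Muirhead's equation. Appendix A1 derives it directly, including the complex case and the case $n<p$.

**Lemma 2.1.** *For $t>\lambda_2$ we have $\mathcal G\pi=0$, where*
$$\mathcal G=\kappa\theta^2+\Big[\sum_{j\ge2}\frac t{t-\lambda_j}-m+\frac{(n+m-p+1)t}{1+t}\Big]\theta-\sum_{j\ge2}\frac{t(1+\lambda_j)}{(1+t)(t-\lambda_j)}\,\theta_j .\tag{2.2}$$

Consider the process with generator $\mathcal G$. In it, $\log t$ is $\sqrt{2\kappa}$ times a Brownian motion plus the drift in square brackets. The other roots decrease, keeping their order and any ties.

**Proposition 2.2.** *Started from $t>\lambda_2$, the process exists for all time and keeps $t>\lambda_2$. Almost surely, one of the following occurs:*

- *Escape: $t\to\infty$, and each $\lambda_j$, $j\ge2$, has a positive limit.*
- *Capture: $\liminf t=0$.*

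*The probability of escape is $\pi$.*

*Proof.* Since $t(1+\lambda_2)/(1+t)\ge\lambda_2$, the drift of $\gamma=\log(t/\lambda_2)$ is at least
$$\frac{t+\lambda_2}{t-\lambda_2}-m\ge\frac2\gamma-m .$$
So $\gamma/\sqrt{2\kappa}$ dominates a Bessel process of dimension $1+\beta\ge2$ with a constant added to its drift. By Girsanov's theorem, that process does not reach zero. The coefficients of (2.2) are bounded when $\gamma$ is bounded below, so there is no explosion.

If $t\to\infty$, the drift of $\log t$ tends to $n$, and $t$ grows exponentially. The derivative of $\log\lambda_j$ is then $O(1/t)$, which is integrable. This is escape.

Now fix $\eta>0$. The ratio $t/(t-\lambda_2)$ is at most $2$ unless $t<2\lambda_2$. In that case it is at most twice the rate of decrease of $\log\lambda_2$. While $t\ge\eta$, this case requires $\lambda_2>\eta/2$. Hence, while $t\ge\eta$, the drift accumulated by $\log t$ in a unit of time is bounded by a constant.

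It follows that whenever $t\le K$, there is a probability bounded away from zero that $t$ falls below $\eta$ within one unit of time. By the conditional Borel–Cantelli lemma, capture occurs almost surely on the event that $t\not\to\infty$.

Finally, $\pi$ evaluated along the process is a bounded martingale. Its limit is $1$ on escape and $0$ on capture. $\square$

*Loewner form.* Let $y_i$ run over the points $\lambda_2,\dots,\lambda_p,0,-1$, and regard the last two as movable. Extend functions of the state so that they are invariant under simultaneous increasing affine maps of $t$ and all the $y_i$. Then $\mathcal G=t^2L$, where
$$L=\kappa\partial_t^2+b(t)\partial_t+V,\qquad V=\sum_i\frac1{y_i-t}\,\frac{\partial}{\partial y_i},\tag{2.3}$$
$$b(t)=\sum_{j\ge2}\frac1{t-\lambda_j}-\frac{m+1-\kappa}t+\frac{n+m-p}{t+1}.$$
To check this, apply $V$ and then restore the last two points to $0$ and $-1$. This moves $t$ at speed $1/t+1/(t+1)$, and $\lambda_j$ at speed $-\lambda_j(1+\lambda_j)/[t(1+t)(t-\lambda_j)]$.

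With $\rho=1/(t-a)$, the functions of Section 1.2 satisfy
$$b=-f-e\rho .\tag{2.4}$$
Here $e=3$ for $f=f_U$. For $f=f_L$, (2.4) holds with $e=-3$ provided that $\lambda_2=\dots=\lambda_5$.

## 3 The cubic coordinate

Each of $f_U,f_L,f_0,f_1$ has the form $f=-\Phi'$, where $\Phi(z)=\sum w_i\log(z-y_i)$. The weights $w_i$ are positive at the poles in $(0,a]$, which include $a$, and at $-1$. The total weight is positive; for $f_L$ it is $n-5+\kappa$.

Assume that $f$ is positive somewhere on $(a,\infty)$. Since $1/(t-y)>1/t$ for $0<y<t$, the total weight on $[0,a]$ is then negative.

**Lemma 3.1.** *The function $f$ has exactly two zeros $t_-<t_+$ in $(a,\infty)$, and*
$$\Phi'(t)=k(t)(t-t_-)(t-t_+),\qquad k(t)=\frac{S(t)}{t(t+1)},\qquad S(t)=\sum_j\frac{c_j}{t-y_j},\tag{3.1}$$
*where the sum is over the distinct poles in $(0,a]$ and all $c_j>0$. In particular $0\le-k'/k\le3\rho$ on $(a,\infty)$.*

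*Proof.* If there are $J$ distinct positive poles, the numerator of $\Phi'$ has degree $J+1$. There is a zero in each of the $J-1$ gaps between these poles. There are two more in $(a,\infty)$, because $f$ is negative near both ends. This accounts for all the zeros. Interlacing makes the residues of $S$ positive. $\square$

Write $U(v)=v^3/3-sv$. Equation (1.3) reads
$$\Phi=U(v)+\Phi_0,\qquad \Phi_0=\tfrac12\{\Phi(t_-)+\Phi(t_+)\}.\tag{3.2}$$
The zeros $t_\pm$ are simple, so $v$ is smooth in $t$ and in the $y_i$. The quantities $s$, $v(t)$ and $\tilde v(t)$ are affine invariant.

**Lemma 3.2.** *The function $v$ extends holomorphically to the upper half plane $\mathbb H$, and maps $\mathbb H$ into itself.*

*Proof.* The function $\mathrm{Im}\,\Phi=\sum w_i\arg(z-y_i)$ is bounded and harmonic in $\mathbb H$. By Lemma 3.1 it has no critical point there. Near the boundary its sign is as follows:

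- positive along $(0,t_-)$;
- negative along $(t_-,t_+)$;
- positive along the arc from $t_+$ through $\infty$ to $-1$;
- negative along $(-1,0)$.

On $(a,\infty)$ this is the sign of $\Phi'$. Elsewhere it is the sign of the total weight to the right.

The zero set of $\mathrm{Im}\,\Phi$ contains no closed curve, and exactly one arc of it ends at each of $-1,0,t_-,t_+$. So it consists of two disjoint arcs, on which $\Phi$ is real and strictly monotone. Along the arc leaving $t_-$, $\Phi$ increases. That arc cannot end at $t_+$, because $\Phi(t_+)<\Phi(t_-)$. Hence it ends at $0$. The other arc runs from $t_+$ to $-1$, with $\Phi$ decreasing. The two arcs cut $\mathbb H$ into three domains, on which $\mathrm{Im}\,\Phi$ has signs $+,-,+$.

Similarly, the two hyperbolic arcs of $\{\mathrm{Im}\,U=0\}$ starting from $\mp\sqrt s$ cut $\mathbb H$ into three regions. The cubic maps these conformally onto the upper, lower and upper half planes. It maps the arcs onto $(U(-\sqrt s),\infty)$ and $(-\infty,U(\sqrt s))$.

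On each of the three domains define $v=U^{-1}(\Phi-\Phi_0)$, using the corresponding branch. The branches agree on the dividing arcs, so $v$ is holomorphic. Its boundary values on $(a,\infty)$ solve (1.3). $\square$

*Four averages.* Since $v(z)=o(|z|)$, Nevanlinna's representation gives a positive measure $\mu$ on $(-\infty,a]$ such that
$$v[t,t']:=\frac{v(t)-v(t')}{t-t'}=\int\frac{\mu(du)}{(t-u)(t'-u)} .$$
Put
$$\delta_\pm=t-t_\pm,\qquad Q=\delta_+\delta_-,\qquad \Delta=t_+-t_-,$$
$$D_\pm=v[t,t_\pm],\qquad D=v[t_-,t_+]=2\sqrt s/\Delta .$$
Let $g=1/(t-u)$, which lies in $[0,\rho]$. Take means and variances under the probability measure $\mu(du)/[D(t_--u)(t_+-u)]$, and let $g_0$ be the mean of $g$. Since $(t_\pm-u)g=1-\delta_\pm g$,
$$D_\pm=D(1-\delta_\mp g_0),\qquad v'=D_+D_-/D+DQ\,\mathrm{Var}\,g .\tag{3.3}$$
Define also
$$g_2=-\frac{v''}{2v'},\qquad g_\pm=-\frac{D_\pm'}{D_\pm}=g_0-\frac{\delta_\mp\,\mathrm{Var}\,g}{1-\delta_\mp g_0}.\tag{3.4}$$
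Each of $g_0,g_2,g_+,g_-$ is an average of $g$ with positive weights, so all four lie in $[0,\rho]$.

From $\Phi'=(v^2-s)v'$ we obtain
$$k=v'D_+D_-,\qquad -k'/k=2g_2+g_++g_- .\tag{3.5}$$

*Motion of $s$ and $v$.* For a fixed argument $z$, partial fractions give
$$V\Phi(z)=\frac{\Phi'(t)-\Phi'(z)}{z-t}.\tag{3.6}$$
The critical values $\Phi(t_\pm)$ therefore move at speeds $-k\delta_\mp$, where $k=k(t)$. Since $\frac43s^{3/2}=\Phi(t_-)-\Phi(t_+)$,
$$Vs=k/D>0,\qquad V\Phi_0=-\tfrac12k(\delta_++\delta_-).\tag{3.7}$$
In particular, a threshold that starts beyond the edge stays beyond it along the flow.

Apply $V$ to (3.2) and set $z=t$. By (3.6), $V\Phi(t)=-k'Q-k(\delta_++\delta_-)$. By (3.3),
$$v=\tfrac12(D_+\delta_++D_-\delta_-)=D\{\tfrac12(\delta_++\delta_-)-Qg_0\}.$$
Hence
$$(v^2-s)Vv=V\Phi+vVs-V\Phi_0=-Q(k'+kg_0).$$
Dividing by $\Phi'=kQ$ gives
$$Vv/v'=2g_2+g_++g_--g_0 .\tag{3.8}$$

*The limit law.* By Bloemendal and Virág (2013, Theorem 1.7), $H$ is the unique bounded solution of
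$$H_s+\kappa H_{vv}+(v^2-s)H_v=0\tag{3.9}$$
such that $H\to1$ as $v\to\infty$ with $s$ bounded above, and $H\to0$ as $s\to\infty$ and $v\to-\infty$ together. The further properties that we need are proved in A2.

**Lemma 3.3.** *For $s>0$:*

*(a) $H_v>0$ and $H_s\le0$.*

*(b) $H_{vv}\ge0$ when $v\le0$.*

*(c) $-(v+\sqrt s)H_s\le\kappa H_v$.*

*(d) $H(s,v)\to0$ if $|v|\le\sqrt s$ and $U(v)-U(\sqrt s)\to\infty$.*

**Proposition 3.4.** *Suppose that (2.4) holds, and let $G=H(s,v(t))$. If $e=-3$, then $LG\ge0$ for all $t>a$. If $e=3$, then $LG\le0$ for $t\ge t_-$.*

*Proof.* The chain rule, with (2.4), (3.8) and (3.9), gives
$$LG=(Vs-v'^2)H_s+v'H_v\big[g_++g_--g_0-2(\kappa-1)g_2-e\rho\big].\tag{3.10}$$
By (3.3)–(3.5) and (3.7),
$$Vs-v'^2=-v'DQ\,\mathrm{Var}\,g=-v'(v+\sqrt s)(g_0-g_-).\tag{3.11}$$

For $t\ge t_-$, put $\vartheta=-(v+\sqrt s)H_s/H_v$. By Lemma 3.3, $0\le\vartheta\le\kappa\le2$. Now (3.10) becomes
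$$\frac{LG}{v'H_v}=(1-\vartheta)(g_--g_0)+g_+-2(\kappa-1)g_2-e\rho .$$
The first three terms sum to a number in $[-3\rho,2\rho]$. This proves both claims for $t\ge t_-$.

For $t<t_-$ we have $Q>0$, so the first term of (3.10) is nonnegative by (3.11). When $e=-3$ the square bracket is nonnegative as well. $\square$

## 4 Lower bound

We prove Theorem 1.1(ii). Lowering $\lambda_2,\lambda_3,\lambda_4$ to $\lambda_5$ can only decrease $\pi$, and it leaves $f_L$ unchanged. So assume that $\lambda_2=\dots=\lambda_5=a$. By continuity we may also assume $t>a$.

By Proposition 3.4, $G=H(s_L,v_L(t))$ is a bounded submartingale along the flow. It suffices to show that its limit is zero on capture, since then Proposition 2.2 gives $G\le\pi$ at the starting point.

Take times at which $t\to0$. Then $a\to0$ too. The total weight on $[0,a]$ is a negative constant. Hence there are constants $c,u_0>0$ and $K>1$ such that
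$$f_L(u)\ge c/u\qquad\text{for } Ka\le u\le u_0 .$$
It follows that $s\to\infty$, and that eventually $t_+\ge u_0$ and $t_-\le Ka$.

If $t\le t_-$, then $G\le H(s,-\sqrt s)\to0$. If $t>t_-$, then $|v|\le\sqrt s$ and
$$U(v)-U(\sqrt s)=\int_t^{t_+}f_L\ \ge\ c\log\frac{u_0}{Kt}\to\infty .$$
So $G\to0$ by Lemma 3.3(d). $\square$

## 5 Upper bound

Now take $f=f_U$ and $\tilde G=H(s,\tilde v(t))$. Proposition 3.4 gives $L\tilde G\le0$ for $t>t_-$. To the left of $t_-$ the first term of (3.10) has the wrong sign, which is why $v$ is replaced there by its tangent.

Fix $a<t<t_-$ and put
$$d=t_--t,\qquad \omega=v'(t_-),\qquad K=k(t)/k(t_-)\ge1 .$$
Then $\tilde v=-\sqrt s-\omega d$. By (3.5), $k(t_-)=\omega^2D$, so $Vs=K\omega^2$. Eliminating $H_s$ by (3.9),
$$L\tilde G=-\kappa(K-1)\omega^2H_{vv}+\big[\omega\Phi'(t)-(\tilde v^2-s)Vs\big]H_v+\big[V\tilde v-3\rho\omega\big]H_v .\tag{5.1}$$

The first term is nonpositive by Lemma 3.3(b). For the second, note that $\Phi'(t)=(Vs)Dd(d+\Delta)$ and $\tilde v^2-s=\omega d(\omega d+D\Delta)$. The bracket therefore equals $(Vs)\,\omega d^2(D-\omega)$. This is nonpositive because $v$ is concave. It remains to show that $V\tilde v\le3\rho\omega$.

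*Motion of the tangent line.* Let $h$ and $\sigma$ be the values of $g_0$ and $-k'/k$ at the point $t_-$. By (3.3)–(3.5) at that point,
$$\omega/D=1+h\Delta,\qquad \sigma\ge2h,\qquad 0\le hd\le1 .\tag{5.2}$$
In particular
$$V\sqrt s=K\omega\,(1/\Delta+h).$$
From (3.1),
$$\frac{\Phi'(t)}{d^2\,\Phi''(t_-)}=-K\Big(\frac1\Delta+\frac1d\Big),\qquad \frac{\Phi'''(t_-)}{2\Phi''(t_-)}=-\sigma-\frac1\Delta .$$
Differentiating (3.6) once and twice at $z=t_-$ now gives
$$Vt_-=\frac1d-K\Big(\frac1\Delta+\frac1d\Big),$$
$$\tfrac12V\log|\Phi''(t_-)|=\frac1{d^2}-K\Big(\frac1\Delta+\frac1d\Big)\Big(\frac1d-\sigma-\frac1\Delta\Big).$$
The second formula includes the motion of $t_-$. Since $\omega^2=|\Phi''(t_-)|/(2\sqrt s)$, subtracting $K(1/\Delta+h)^2$ yields
$$V\log\omega=\frac{1-K}{d^2}+K\Big[\frac\sigma d+\frac{\sigma-2h}\Delta-h^2\Big].$$
Substitute these into $V\tilde v=-V\sqrt s-\omega Vt_--d\,V\omega$. Using (5.2),
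$$\frac{V\tilde v}\omega=\frac{2(K-1)}d-K\Big[\sigma+h(1-hd)+\frac{d(\sigma-2h)}\Delta\Big]\le\frac{2(K-1)}d-K\sigma .\tag{5.3}$$

*Three roots suffice.* By (3.1), $1/K=(1-\xi_1)(1-\xi_2)(1-\xi_3)$, where
$$\xi_1=1-\frac{S(t_-)}{S(t)},\qquad \xi_2=\frac d{t_-},\qquad \xi_3=\frac d{t_-+1}.$$
The number $\xi_1$ is an average of the ratios $d/(t_--y_j)$ with $0<y_j\le a$. Hence $\xi_3\le\xi_2\le\xi_1$ and $\xi_1/(1-\xi_1)\le\rho d$. Also $-S'(t_-)/S(t_-)\ge1/t_-$, so $\sigma d\ge2\xi_2+\xi_3$.

Put $\xi=\xi_1(1-\xi_2)(1-\xi_3)$, which is at most $\rho d/K$. Then $1-1/K=\xi+\xi_2+\xi_3-\xi_2\xi_3$. Since $\xi_3(1-2\xi_2)\le\xi_1(1-\xi_2)^2\le\xi$,
$$2(1-1/K)-\sigma d\ \le\ 2\xi+\xi_3(1-2\xi_2)\ \le\ 3\xi\ \le\ 3\rho d/K .$$
With (5.3), this gives $V\tilde v\le3\rho\omega$. So $L\tilde G\le0$ on both sides of $t_-$.

*Proof of Theorem 1.1(i).* By continuity assume $t>\lambda_2$. The function $\tilde G$ is $C^1$, and it is smooth up to the surface $t=t_-$ from either side. The process spends zero time on that surface. So Itô's formula applies, and $\tilde G$ is a bounded nonnegative supermartingale.

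On escape, $s$ stays bounded and $v\to\infty$, so $\tilde G\to1$. Proposition 2.2 now gives $\pi\le\tilde G$ at the starting point. $\square$

*Proof of Theorem 1.1(iii).* Put $v_0=\tilde v(\lambda_1)<-\sqrt s$. Follow the solution of $dv/du=v^2-u$ backward from $(s,v_0)$. It reaches $-\infty$ within a time
$$\int_{|v_0|}^\infty\frac{dv}{v^2-s}=\frac1{2\sqrt s}\log\Big(1+\frac{D\Delta}{\omega(t_--\lambda_1)}\Big)\le\tau ,$$
because $\omega\ge D$. As $\tau<s$, the path stays in $u>0$. Along it, $dH/du=-\kappa H_{vv}\le0$ by (3.9) and Lemma 3.3(b). Together with $H_s\le0$, this gives $H(s,v_0)\le H(s-\tau,-\infty)$. $\square$

## 6 Single Wishart matrices, relative error

*Problems a) and b).* For a), let $\Sigma_2$ be the identity, use the threshold $x/m$ in problem c), and let $m\to\infty$. For b), let $\Sigma_1$ be the identity, use the threshold $nx$, and let $n\to\infty$. In both cases the probabilities converge, by the law of large numbers and continuity of the limiting distribution.

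The function $\varphi$ converges to the one stated in Section 1, locally uniformly with all derivatives. Each limiting $f$ is negative near $a$ and for large $t$. So when $x$ is beyond its edge, the zeros $t_\pm$ stay in a compact subset of $(a,\infty)$. The factorization $f=-kQ$, with $0\le-k'/k\le3\rho$, then passes to the limit. So do $t_\pm$, $s$, $v$, $\tilde v$ and $\tau$. This completes the proof of Theorem 1.1.

*Proof of Theorem 1.2.* Constants below depend only on $M$. Write $f_0=-kQ$, and let
$$\mathcal J=\Big[t_--\frac\Delta{2M},\ t_++\frac\Delta{2M}\Big].$$
On $\mathcal J$ we have $t-\lambda_1\ge\Delta/(2\epsilon)$. By Lemma 3.1, $\log k$ varies by at most $12M$ there, so $k\asymp I/\Delta^3$. Hence $|f_0|\asymp I/\Delta$ at the ends and the midpoint of $\mathcal J$.

Both $|f_U-f_0|$ and $|f_L-f_0|$ are at most $5/(t-\lambda_1)\le10\epsilon/\Delta$ on $\mathcal J$. If $c$ is small, $f_U$ and $f_L$ therefore have their two zeros in $\mathcal J$. Their areas differ from $I$ by at most $20\epsilon$, and $2\sqrt{s_U}\,\tau\le4\epsilon$. Reducing $c$ if necessary,
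$$|s_U-s|+|s_L-s|+\tau\le C\epsilon/\sqrt s\le s/2 .$$

Parts (ii) and (iii) of Theorem 1.1 now place $P(l_1>x)$ between the two values $1-F_\beta(s\pm C\epsilon/\sqrt s)$. The Painlevé formulas of Tracy and Widom (1994, 1996), in which $q(u)\sim\mathrm{Ai}(u)$, give
$$\frac{F_\beta'(u)}{1-F_\beta(u)}\le C(1+\sqrt u),\qquad u\ge0 .$$
Integrating this bound yields (1.4). $\square$

*Proof of Corollary 1.3.* Put $t=\frac12(t_++t_-)+u\Delta/(2\sqrt s)$. By Lemma 3.1 and the hypotheses, the forms $f_1\,dt$, $f_U\,dt$ and $f_L\,dt$ all converge to $(s_0-u^2)\,du$. The convergence is locally uniform in $u$, together with first derivatives. Hence $s_U,s_L\to s_0$, and both $\tilde v_U$ and $v_L$ converge to $u$. The two bounds of Theorem 1.1 then tend to $H(s_0,v_0)$. $\square$

## 7 Appendix

*A1. Proof of Lemma 2.1.* Let $N=n+m$ and $R=(\Lambda+Z^*Z)^{-1}$. Write $1$ for an identity matrix and $e_1$ for the first coordinate vector. Let $\langle\cdot\rangle$ denote integration against (2.1) over the ball $\|Z\|\le1$, so that $F=1-\pi=\langle1\rangle$. With $r_j=\lambda_jR_{jj}$, differentiation gives
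$$\kappa\theta_jF=\langle m-Nr_j\rangle,\qquad \kappa^2\theta^2F=\langle(m-Nr_1)^2-\kappa Nr_1(1-r_1)\rangle .\tag{7.1}$$

The vector field
$$(1-ZZ^*)ZRe_1e_1^*=Z\{(1+\Lambda)R-1\}e_1e_1^*$$
is tangent to the boundary of the ball, because $1-ZZ^*$ annihilates the top left singular vector there. Put
$$Y=(1+t)R_{11}-\sum_j\lambda_j(1+\lambda_j)|R_{1j}|^2 .$$
The divergence of the field is $\beta$ times
$$n\{(1+t)R_{11}-1\}-(\kappa-1)Y-R_{11}\sum_j(1+\lambda_j)(1-r_j).$$
The derivative of the logarithm of (2.1) along the field is $-\beta N(Y-1+r_1)$. By the divergence theorem,
$$\Big\langle m-R_{11}\Big[(m+\kappa)(1+t)+Nt+\sum_{j\ge2}(1+\lambda_j)\Big]+\sum_{j\ge1}\lambda_j(1+\lambda_j)E_j\Big\rangle=0,\tag{7.2}$$
where $E_j=(N+\kappa-1)|R_{1j}|^2+R_{11}R_{jj}$.

The integral of $\det(\Lambda+Z^*Z)^{-N/\kappa}$ over the ball depends only on the eigenvalues of $\Lambda$. For $j\ge2$, add $\eta$ to the $(1,j)$ and $(j,1)$ entries of $\Lambda$. To second order, this moves $t$ and $\lambda_j$ by $\pm\eta^2/(t-\lambda_j)$. Compare second derivatives in $\eta$, using invariance under the phase of $R_{1j}$ in the complex case. This gives
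$$\langle E_j\rangle=\frac{\langle R_{jj}-R_{11}\rangle}{t-\lambda_j}.$$
Insert this into (7.2), multiply by $Nt/[\kappa(1+t)]$, and use (7.1). The result is
$$\kappa\theta^2F+\Big(\frac{Nt}{1+t}-m\Big)\theta F+\frac t{1+t}\sum_{j\ge2}\frac{1+\lambda_j}{t-\lambda_j}(\theta-\theta_j)F=0,$$
which rearranges to $\mathcal GF=0$.

*A2. Proof of Lemma 3.3.* We first prove (a)–(c) on a bounded interval. Let $\mathcal A=\partial_s+\kappa\partial_v^2+(v^2-s)\partial_v$, and fix $T>0$ and $R>\sqrt T+1$. Solve $\mathcal A\hat H=0$ for $s\le T$ and $|v|\le R$, with
$$\hat H(s,R)=1,\qquad \hat H_v(s,-R)=0,\qquad \hat H(T,\cdot)=\chi .$$
Choose $\chi\in C^{2,1}$ increasing from $0$ to $1$, as follows. It vanishes on $[-R,-\sqrt T-1]$ and is convex on $[-R,-\sqrt T]$. On $[-\sqrt T,R]$, its derivative is proportional to $\exp\{(Tv-v^3/3)/\kappa\}$.

These data are compatible at the corners. So $P=\hat H_v$, $N=-\hat H_s$ and $W=\hat H_{vv}$ are continuous up to the boundary. They satisfy
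$$\mathcal AP+2vP=0,\qquad \mathcal AN=-P,\qquad \mathcal AW+4vW=-2P .$$

The maximum principle and Hopf's lemma give $P>0$ for $s<T$ and $-R<v\le R$. At time $T$, $N=\kappa\chi''+(v^2-T)\chi'\ge0$, with equality for $v\ge-\sqrt T$. Also $N=0$ at $v=R$ and $N_v=0$ at $v=-R$. Hence $N\ge0$.

On the region $0\le s\le T$, $-R\le v\le0$, we have $W\ge0$ at $s=T$ and at $v=-R$. At $v=0$ we have $\kappa W=N+sP\ge0$. So $W\ge0$ throughout this region.

The ratio $r=N/P$ satisfies
$$r_s+\kappa r_{vv}+(2r-v^2+s)r_v-2vr+1=0 .$$
For $\bar r=\kappa/(v+\sqrt s)$, the left side equals
$$1-\kappa-\frac{\kappa}{2\sqrt s\,(v+\sqrt s)^2}<0 .$$
Fix $s_1>0$ and consider the region $s_1\le s\le T$, $-\sqrt s<v\le R$. There $r$ is bounded, and it vanishes at $s=T$ and at $v=R$. The function $\bar r$ blows up at the remaining boundary. The comparison principle gives $r\le\bar r$.

Now let $R\to\infty$ and then $T\to\infty$. By interior estimates, a subsequence converges with its derivatives to a bounded solution $H^\infty$ of (3.9). We have $\chi(0)\to0$, so the probabilistic representation of $\hat H$ gives
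$$H(s,v)\le H^\infty(s,v)\le P\{\text{the diffusion (1.1) from }(s,v)\text{ ever enters }[0,\infty)\}.$$

For $v\le0$ and large $s$, we have $\mathcal Ae^{v\sqrt s}\le Cs^{3/2}e^{-s/\sqrt2}$; the left side is negative when $v^2\le s/2$. By Itô's formula, the last probability is therefore at most $e^{v\sqrt s}+o(1)$ as $s\to\infty$. So $H^\infty$ satisfies both boundary conditions following (3.9), and $H^\infty=H$. This proves (a)–(c). Strict positivity of $H_v$ follows from the strong maximum principle.

For (d), note that (a) and (3.9) make $H_ve^{U/\kappa}$ nondecreasing in $v$. Hence
$$H(s,v)-H(s,-\sqrt s)\le\int_{-\sqrt s}^ve^{-U/\kappa}\Big/\int_v^{\sqrt s}e^{-U/\kappa}.$$
For $0\le y\le2\sqrt s$, the difference $U(\sqrt s-y)-U(\sqrt s)$ lies between $\sqrt s\,y^2/3$ and $\sqrt s\,y^2$. Under the hypothesis of (d), both $s$ and $s^{1/4}(\sqrt s-v)$ therefore tend to infinity. So the ratio tends to zero, as does $H(s,-\sqrt s)$. $\square$
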